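# Exact minimax rates for a constrained single index with a binary outcome: odd and even numbers of arms differ

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained single-index model describes treatment-by-covariate interactions in a randomized trial through one linear index, with no model for the main effect. We ask what each additional arm contributes to estimating that index when the outcome is binary, the model holds on the logit scale, and the main effect is rough. Suppose there are $L$ arms and $p$ covariates with a density bounded above and below, the main effect is Hölder of order $s\le1$, the unknown smooth links stay apart, and a local identification condition holds. When $2Ls<p$, we prove that the minimax rate is $n^{-2Ls/(p+2Ls)}$ for even $L$ and $n^{-(2L-1)s/\{p+2(L-1)s\}}$ for odd $L$, with no logarithmic factors. The odd rate is polynomially slower than the even formula would suggest. The lower bound holds even if the links and the covariate distribution are known. It rests on a multiscale kernel and on a construction of dependent priors that follow a signed evolution equation.

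**KEYWORDS**

higher-order estimating function, minimax rate, multi-arm trial, odds ratio, single-index model

## 1 | INTRODUCTION

One aim of a trial with several treatments is to find a score, computed from baseline covariates, that summarizes how the treatment effects vary between patients. Park *et al.* (2021) estimate such a score with a single-index model whose treatment-specific links are constrained to average to zero over the arms. On the additive scale, this constraint removes the main effect of the covariates from the population criterion. The cancellation works equally well for any number of arms.

For binary outcomes, interactions are commonly modeled on the logit scale. Tian *et al.* (2014) use a logistic working model, Guo *et al.* (2021) give the main effect a single-index form of its own, and Park *et al.* (2022) take a Bayesian approach. On this scale, randomization does not remove the main effect. Doubly robust estimators of odds ratios require either the baseline risk or the treatment probabilities among nonresponders (Tchetgen Tchetgen *et al.*, 2010), and both involve the main effect even in a trial. Its roughness therefore limits the accuracy of the index. How does this limit depend on the number of arms?

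The closest exact rates concern problems whose bias is quadratic in a nuisance function. For a constant conditional variance, Robins *et al.* (2008) obtain the rate $n^{-4s/(p+4s)}$ at low smoothness by comparing close pairs of observations. Lower bounds for this and related problems are due to Robins *et al.* (2009), Shen *et al.* (2020), and Aronow and Lopatto (2026); see also Dobriban *et al.* (2026). Estimating functions with a bias of higher order are studied by Waterman and Lindsay (1996), Mackey *et al.* (2018), and Bonhomme *et al.* (2026). To our knowledge, that literature does not determine the best rate when root-$n$ estimation fails.

We determine this rate for the logistic constrained single-index model with any fixed number of arms. The result covers main effects of smoothness $s\le1$, under the design, separation and identification conditions of Section 3.3. Two arms give the familiar close-pair rate. Each further arm improves the exponent until it reaches $1/2$, but the improvement depends on the parity of $L$. The main difficulty is to show that the loss at odd $L$ applies to every estimator.

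## 2 | CONSTRAINED SINGLE-INDEX MODELS ON THE LOGIT SCALE

We observe $n$ independent copies of $(X,T,Y)$. The covariates lie in $\mathcal X=[-p,p]^p$, where $p\ge2$; this scaling ensures that $\mathcal X$ contains every rotation of $[-1,1]^p$. The treatment $T\in\{1,\dots,L\}$, $L\ge2$, is independent of $X$ and has known probabilities $\pi_t>0$. With $h(v)=e^v/(1+e^v)$, the model is

$$P(Y=1\mid X,T=t)=h\{\mu(X)+f_t(\alpha^\top X)\},\qquad \sum_{t=1}^L\pi_tf_t=0. \tag{1}$$

Fix $B\ge1$, and let $\Theta=\{\alpha:\|\alpha\|=1,\ \alpha_1\ge1/B\}$. Let $\mathcal F$ consist of the functions $f=(f_1,\dots,f_L)$ on $\mathbb R$ that satisfy the constraint in (1) and

$$|f_t^{(j)}|\le B\quad(0\le j\le4),\qquad |f_t-f_{t'}|\ge1/B\quad(t\ne t').$$

Write $a(x)=f(\alpha^\top x)$, $\omega_t=e^{a_t}$ and $z=e^{\mu}$. The response probability in arm $t$ is then $\omega_tz/(1+\omega_tz)$. Define

$$Q_a(z)=\prod_{t=1}^L(1+\omega_tz),\qquad D_t=\frac{(1+\omega_tz)^{L-2}}{\prod_{t'\ne t}(\omega_t-\omega_{t'})}. \tag{2}$$

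We regard $D=(D_1,\dots,D_L)^\top$ as a function of $x$. The quantities $p,L,\pi,B$ and the smoothness $s\in(0,1]$ of $\mu$ are fixed throughout, and constants $c,C>0$ may depend on them.

## 3 | ESTIMATION

### 3.1 | An estimating function for the model

For $j=0,\dots,L$, define the single-patient statistic

$$S_j(a)=1_{(j=0)}-\frac{Y}{\pi_T}\,\frac{(-1)^j\,\omega_T^{L-1-j}}{\prod_{t\ne T}(\omega_T-\omega_t)}.$$

At the true $a$, its conditional mean given $X$ is $z^j/Q_a(z)$. Randomization over $L$ arms thus gives access to $L$ powers of the baseline odds. A similar polynomial structure is used in fixed-effects logit models (Davezies *et al.*, 2021).

Consider the polynomial

$$\Phi(z_1,z_2,z_3)=\begin{cases}(z_1-z_2)^L,&L\text{ even},\\ (z_1-z_2)^{L-1}(2z_3-z_1-z_2),&L\text{ odd}.\end{cases} \tag{3}$$

It has degree at most $L$ in each variable. For three patients with covariates $x_1,x_2,x_3$, obtain $\Psi(a)$ from $\Phi$ by replacing each monomial $z_1^{j_1}z_2^{j_2}z_3^{j_3}$ with $S_{j_1}S_{j_2}S_{j_3}$. The $i$th factor uses patient $i$ and is evaluated at $a(x_i)$. Let $\nabla_i$ denote the gradient with respect to $a(x_i)$.

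**Proposition 1.** *At the true $a$, conditionally on the three covariates,*

$$E\Psi(a)=\frac{\Phi\{z(x_1),z(x_2),z(x_3)\}}{\prod_{i=1}^3Q_{a(x_i)}\{z(x_i)\}}.$$

*If $x_1=x_2=x_3$, then $E\nabla_1\Psi=E\nabla_2\Psi=zD/Q_a(z)^2$ and $E\nabla_3\Psi=0$.*

All proofs are in the Supporting Information below.

### 3.2 | A piecewise cubic estimator of the model

Put

$$\ell=2\lfloor L/2\rfloor,\qquad r=\min\left\{\frac12,\ \frac{(L+\ell)s}{p+2\ell s}\right\},\qquad \delta_n=n^{-r},\qquad b=n^{-1/p}. \tag{4}$$

If $2Ls\ge p$, let $\rho=1$. Otherwise let $\rho=2^{-M}$, with $M$ an integer, be within a factor of two of $n^{-(p-2Ls)/\{p(p+2\ell s)\}}$. With $N=n\rho^p$,

$$N^{-1/2}\asymp\delta_n,\qquad b^{Ls}\rho^{\ell s}\le C\delta_n, \tag{5}$$

and the two sides of the inequality have the same order when $2Ls<p$.

Fix an integer $R$ with $(5/3)^{R-1}\ge5p/(2s)$. Take $R+1$ disjoint subsamples whose sizes are independent Poisson variables with mean $n/(2R+2)$. Their total exceeds $n$ with exponentially small probability.

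The first subsample gives a starting value. Estimate the response probability in each arm by a histogram with cubes of side of order $n^{-1/(2p)}$. Let $\tilde\mu$ be the $\pi$-weighted average of the estimated logits, and let $\check a$ be the vector of their deviations from $\tilde\mu$. Choose $(\tilde\alpha,\tilde f)\in\Theta\times\mathcal F$ to minimize $\sup_x\|\check a(x)-\tilde f(\tilde\alpha^\top x)\|$. All minimizations are to within $1/n$.

Each remaining subsample is used for one update, as follows.

1. Let $\mathcal Q$ be a rotation of $[-1,1]^p$ with one axis along $\tilde\alpha$. Divide it into $\lceil n^{1/p}\rceil^p$ equal coarse cubes, and each of these into $\rho^{-p}$ equal fine cubes. Retain coarse cube $k$ if it contains exactly three patients and the first two share a fine cube. Denote their covariates by $X_{k1},X_{k2},X_{k3}$ and their estimating function by $\Psi_k$.

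2. Let $\vartheta=(g,\beta)$, where $\beta\perp\tilde\alpha$ and $g:[-1,1]\to\mathbb R^L$ is piecewise cubic on $J=\lceil N^{1/8}\rceil$ equal intervals, with $\pi^\top g=0$. Use orthonormal coordinates for the norm $\|\vartheta\|^2=\|g\|_2^2+\|\beta\|^2$, where $\|\cdot\|_2$ is the $L^2[-1,1]$ norm. Define the matrix $A(x)$ by
$$A(x)\vartheta=g(\tilde\alpha^\top x)+\tilde f'(\tilde\alpha^\top x)\,\beta^\top x.$$

3. Put $\tilde a(x)=\tilde f(\tilde\alpha^\top x)$, and compute $\tilde D$ from (2) using $\tilde a$ and $\tilde\mu$. Let $\hat\vartheta=(\hat g,\hat\beta)$ solve the linear system
$$\sum_kZ_k\{\Psi_k(\tilde a)+V_k^\top\vartheta\}=0, \tag{6}$$
where the sum is over retained cubes and
$$Z_k=\sum_{i=1}^2A(X_{ki})^\top\tilde D(X_{ki}),\qquad V_k=\sum_{i=1}^3A(X_{ki})^\top\nabla_i\Psi_k(\tilde a).$$

4. Replace $\tilde\alpha$ by $\tilde\alpha+\hat\beta$, scaled to unit length. Replace $\tilde f$ by the member of $\mathcal F$ closest to $\tilde f+\hat g$ in $L^2[-1,1]$.

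The estimator $\hat\alpha$ is the final value of $\tilde\alpha$. It is set arbitrarily if any step is undefined.

### 3.3 | Convergence rate and optimality of the estimator

Let $\mathcal P(B)$ be the set of distributions of the form (1) that satisfy the following conditions.

**Assumption 1.** *The density of $X$ lies between $1/B$ and $B$ on $\mathcal X$.*

**Assumption 2.** *$|\mu(x)|\le B$ and $|\mu(x)-\mu(x')|\le B\|x-x'\|^s$, where $0<s\le1$.*

**Assumption 3.** *$\alpha\in\Theta$ and $f\in\mathcal F$.*

**Assumption 4.** *Let $\mathcal C_\alpha=\{u\alpha+y:|u|\le1,\ y\perp\alpha,\ \|y\|\le1\}$. For every $\beta\perp\alpha$ and every square-integrable $g:[-1,1]\to\mathbb R^L$ with $\pi^\top g=0$,*

$$\int_{\mathcal C_\alpha}\big[D(x)^\top\{g(\alpha^\top x)+f'(\alpha^\top x)\beta^\top x\}\big]^2dx\ \ge\ \frac{\|g\|_2^2+\|\beta\|^2}{B}.$$

No smoothness of the covariate density is required. Assumption 4 says that the estimating equation has a nonsingular derivative. For $L\ge3$, it needs the main effect to vary among patients with the same index. It holds generically, in the following sense.

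**Proposition 2.** *Suppose Assumption 3 holds and $f$ is not constant on $[-1,1]$. Assumption 4 holds, with some constant in place of $B$, for every polynomial $\mu$ that is nonconstant on each hyperplane $\alpha^\top x=u$, $|u|\le1$. The continuous main effects for which it holds with some constant form an open dense set in the uniform norm.*

The two main results follow.

**Theorem 1.** *With $\delta_n$ as in (4),*

$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P(B)}P(\|\hat\alpha-\alpha\|>C\delta_n)=0.$$

**Theorem 2.** *Fix any $P_0\in\mathcal P(B)$. Let $\mathcal N$ be the set of distributions in $\mathcal P(2B)$ with the same covariate density and the same links as $P_0$. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\bar\alpha}\ \sup_{P\in\mathcal N}P(\|\bar\alpha-\alpha\|\ge c\delta_n)\ge\frac13,$$

*where the infimum is over all estimators.*

**Corollary 1.** *For $0<s\le1$ and all sufficiently large $B$, the minimax rate in probability for $\alpha$ over $\mathcal P(B)$ is $n^{-1/2}$ if $2Ls\ge p$. If $2Ls<p$, it is*

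$$n^{-\frac{2Ls}{p+2Ls}}\quad(L\text{ even}),\qquad\qquad n^{-\frac{(2L-1)s}{p+2(L-1)s}}\quad(L\text{ odd}).$$

The corollary follows from the theorems because, by Proposition 2, $\mathcal P(B/2)$ is nonempty for large $B$.

### 3.4 | An illustration of the effect of parity

For $p=10$ and $s=1/2$, the exponents are as follows.

| $L$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $r$ | .167 | .208 | .286 | .321 | .375 | .406 | .444 | .472 | .500 |

As $s/p\to0$, the exponents for $L=2,3,4,5,6,\dots$ are asymptotic to $4,5,8,9,12,\dots$ times $s/p$. In that limit, an arm that makes the total even gains three times as much as one that makes it odd.

Formula (3) suggests why. For odd $L$, the polynomial $(z_1-z_2)^L$ changes sign when the two patients are exchanged, so its sensitivities to their two interaction terms cancel. One factor must then be centered with a third patient, and close triples are much rarer than close pairs. Theorem 2 shows that no other use of the data avoids this loss.

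## 4 | DISCUSSION

The lower bound starts from the fact that, for one patient, a small change of the index acts on the likelihood like a differential operator of order $L$ in the main effect. Lemma 1 spreads this operator over several spatial scales so that groups of patients can barely detect it. Related products of scales appear in upper bounds for cubic functionals (Kerkyacharian and Picard, 1996; Robins *et al.*, 2008).

The resulting operator does not preserve positivity, and it couples neighboring regions. Lemma 2 nevertheless finds a path of probability measures that follows it. The proof combines heaps of pieces (Cartier and Foata, 1969; Viennot, 1986) with the inductive positivity argument for polymer models (Dobrushin, 1996). It is similar in spirit to short-time results for spin dynamics (van Enter *et al.*, 2002).

Several questions remain open. When $p\le2L$, the range $s\le1$ contains every smoothness at which the rate is slower than root-$n$. When $p>2L$, we do not determine the rate for $s>1$. Theorem 1 can be applied within a known cube on which the links are separated, even if they cross elsewhere, but Theorem 2 does not apply at crossing links, where faster rates may be possible. Finally, the estimator uses $s$ and $B$, and its constants may grow quickly with $L$. We have not studied its finite-sample performance.

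## REFERENCES

Aronow, P.M. and Lopatto, P. (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cartier, P. and Foata, D. (1969) *Problèmes Combinatoires de Commutation et Réarrangements*. Berlin: Springer.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021) Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Dobrushin, R.L. (1996) Estimates of semi-invariants for the Ising model at low temperatures. *American Mathematical Society Translations, Series 2*, 177, 59–81.

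Guo, W., Zhou, X.-H. and Ma, S. (2021) Estimation of optimal individualized treatment rules using a covariate-specific treatment effect curve with high-dimensional covariates. *Journal of the American Statistical Association*, 116, 309–321.

Kerkyacharian, G. and Picard, D. (1996) Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24, 485–507.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018) Orthogonal machine learning: power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.

Park, H., Petkova, E., Tarpey, T. and Ogden, R.T. (2021) A constrained single-index regression for estimating interactions between a treatment and covariates. *Biometrics*, 77, 506–518.

Park, H., Wu, D., Petkova, E. *et al.* (2022) Bayesian index models for heterogeneous treatment effects. arXiv:2205.01795.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

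Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020) Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 3589–3618.

Tchetgen Tchetgen, E., Robins, J. and Rotnitzky, A. (2010) On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 97, 171–180.

Tian, L., Alizadeh, A., Gentles, A. and Tibshirani, R. (2014) A simple method for estimating interactions between a treatment and a large number of covariates. *Journal of the American Statistical Association*, 109, 1517–1532.

van Enter, A., Fernández, R., den Hollander, F. and Redig, F. (2002) Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures. *Communications in Mathematical Physics*, 226, 101–130.

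Viennot, G.X. (1986) Heaps of pieces, I: basic definitions and combinatorial lemmas. *Lecture Notes in Mathematics*, 1234, 321–350.

Waterman, R.P. and Lindsay, B.G. (1996) Projected score methods for approximating conditional scores. *Biometrika*, 83, 1–13.

## SUPPORTING INFORMATION

### A.1 | Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For a polynomial $P$ of degree at most $L$,

$$\frac{P(z)}{Q_a(z)}=P(0)+\sum_tc_t\frac{\omega_tz}{1+\omega_tz},\qquad c_t=-\frac{\omega_t^{L-1}P(-1/\omega_t)}{\prod_{t'\ne t}(\omega_t-\omega_{t'})}. \tag{A1}$$

Indeed, after multiplication by $Q_a$, both sides are polynomials of degree at most $L$ that agree at $0$ and at the $L$ points $-1/\omega_t$. Thus $ES_j=z^j/Q_a(z)$, and independence gives the first claim.

Extend $S_j$ linearly to $S_P$. Differentiating (A1) in $a_t$ gives

$$E\,\partial_{a_t}S_P=P(z)\,\partial_{a_t}\{Q_a(z)^{-1}\}-c_t\frac{\omega_tz}{(1+\omega_tz)^2}.$$

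For $P(w)=(z-w)^L$, this equals $zD_t$. The second claim follows because $\Phi(w,z,z)=\Phi(z,w,z)=(z-w)^L$ and $\Phi(z,z,w)=0$. ∎

We record a **stability property** of Assumption 4. Suppose that $\alpha$, $D$ and the restriction of $f'$ to $[-1,1]$ are changed by $o(1)$, uniformly. Then the inequality remains true with $1/B-o(1)$ in place of $1/B$. To see this, map one cylinder onto the other by a rotation within $o(1)$ of the identity. Since $D$ is uniformly continuous, the quadratic form changes by $o(\|g\|_2^2+\|\beta\|^2)$.

*Proof of Proposition 2.* For fixed $u$ and $v\in\mathbb R^L$, the quantity $D^\top v$ is a polynomial in $z$. It vanishes identically exactly when

$$\sum_t\frac{v_t\,\omega_t^j}{\prod_{t'\ne t}(\omega_t-\omega_{t'})}=0\qquad(j=0,\dots,L-2).$$

This Vandermonde system has rank $L-1$, and its solutions are the constant vectors. If also $\pi^\top v=0$, then $v=0$.

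Let $v(y)$ be an affine map from $\alpha^\perp$ to $\pi^\perp$. Suppose that $D(u\alpha+y)^\top v(y)=0$ for $\|y\|\le1$, and hence for all $y\in\alpha^\perp$ by analyticity. The functions $e^{j\mu(u\alpha+y)}$ are linearly independent over the polynomials in $y$, as their growth along a generic ray shows. Hence $v\equiv0$.

The form $v\mapsto\int_{\|y\|\le1}(D^\top v)^2dy$ is therefore positive definite on these affine maps. By continuity, this holds uniformly in $|u|\le1$. Take $v(y)=g(u)+f'(u)\beta^\top y$ and integrate over $u$ to obtain Assumption 4.

Openness follows from the stability property. For density, approximate $\mu$ by a polynomial of degree $d$ and add a small multiple of $(\beta^\top x)^{d+1}$, with $0\ne\beta\perp\alpha$. ∎

### A.2 | Proof of Theorem 1

All orders in this section are uniform over $\mathcal P(B)$. Write $e=\|\tilde\alpha-\alpha\|+\|\tilde f-f\|_2$.

*The starting value.* With probability tending to one, every histogram cube contains of order $\sqrt n$ patients in each arm. Hoeffding's inequality and a union bound show that $\tilde\mu$ and $\check a$ have uniform error $O_P(\varepsilon_n)$, where $\varepsilon_n=n^{-s/(2p)}\log n$. The same bound holds for $\tilde f(\tilde\alpha^\top x)-f(\alpha^\top x)$. This difference has bounded second derivatives, so its gradient is $O_P(\varepsilon_n^{1/2})$.

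Assumption 4 with $g=0$ gives $|f_t'(u)|\ge c$ for some $t$ and some $|u|\le1$. Comparing gradients at $x=u\alpha$ shows that $\tilde\alpha=\pm\alpha+O_P(\varepsilon_n^{1/2})$, and the definition of $\Theta$ fixes the sign. Evaluating along the line through $\alpha$ then bounds $\tilde f-f$. Hence initially $e=O_P(n^{-s/(5p)})$.

*One update.* Condition on the earlier subsamples, and suppose that $e$ and $\|\tilde\mu-\mu\|_\infty$ are $o(1)$. We show that the updated values satisfy

$$e^+=O_P(e^{5/3}+N^{-7/16}),\qquad \|\tilde\alpha^+-\alpha\|=O_P(e^{5/3}+N^{-1/2}). \tag{A2}$$

Apply Taylor's theorem to $\tilde f-f$ on subintervals of $[-1,1]$ of length $w$. It bounds the $j$th derivative by $C(w^{-j-1/2}e+w^{4-j})$. Taking $w=e^{2/9}$ gives

$$\|\tilde f-f\|_\infty\le Ce^{8/9},\qquad \|\tilde f'-f'\|_\infty\le Ce^{2/3}\qquad\text{on }[-1,1].$$

Let $g^*$ be the piecewise cubic Taylor approximation to $f-\tilde f$, and let $\beta^*$ be the projection of $\alpha$ on $\tilde\alpha^\perp$. Then $\alpha-\tilde\alpha=\beta^*+O(e^2)$. With $\vartheta^*=(g^*,\beta^*)$, uniformly on $\mathcal Q$,

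$$a-\tilde a=A\vartheta^*+O(e^{5/3}+J^{-4}),\qquad \|a-\tilde a\|^2=O(e^{16/9}).$$

By Proposition 1 and (5), the mean of $\Psi_k(a)$ given the covariates is $O(b^{Ls}\rho^{\ell s})=O(N^{-1/2})$. Separation of the links makes the first two derivatives of $\Psi_k$ bounded. Therefore

$$\Psi_k(\tilde a)+V_k^\top\vartheta^*=\xi_k+d_k,\qquad |d_k|\le C(e^{5/3}+N^{-1/2}), \tag{A3}$$

where $\xi_k$ is bounded and has mean zero given the covariates.

Because the subsample has Poisson size, different coarse cubes are independent. Each is retained with probability of order $N/n$. Given retention, each $X_{ki}$ has a density of order $n$ on the cube. Moreover, $X_{k1}$ and $X_{k2}$ are independent and identically distributed given their common fine cube. For every square-integrable $\varphi$, it follows that

$$\frac1NE\sum_k\varphi(X_{ki})^2\asymp\int_{\mathcal Q}\varphi^2,\qquad E\{\varphi(X_{k1})\varphi(X_{k2})\mid k\text{ retained}\}\ge0. \tag{A4}$$

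Put $\hat\Sigma=N^{-1}\sum_kZ_kV_k^\top$ and $\Sigma=E\hat\Sigma$. Let $w_k\asymp1$ be the value of $z/Q_a(z)^2$ at the center of cube $k$. By Proposition 1 and continuity, the conditional mean of $\nabla_i\Psi_k(\tilde a)$ is $w_k\tilde D(X_{ki})+o(1)$ for $i=1,2$, and $o(1)$ for $i=3$. Also $\int_{\mathcal Q}\|A\vartheta\|^2\le C\|\vartheta\|^2$. Hence (A4) gives

$$\vartheta^\top\Sigma\vartheta=\frac1NE\sum_kw_k(Z_k^\top\vartheta)^2+o(\|\vartheta\|^2)\ge c\int_{\mathcal Q}(\tilde D^\top A\vartheta)^2-o(\|\vartheta\|^2).$$

Since $\mathcal Q\supset\mathcal C_{\tilde\alpha}$, the stability property yields $\|\Sigma^{-1}\|\le C$.

Next, $\|Z_k\|+\|V_k\|\le C\sqrt J$. Bounding second moments in Frobenius norm gives

$$\|\hat\Sigma-\Sigma\|=O_P(J/\sqrt N),\qquad \Big\|N^{-1}\sum_kZ_kZ_k^\top\Big\|=O_P(1).$$

By (6) and (A3),

$$\hat\vartheta-\vartheta^*=-\hat\Sigma^{-1}\Big(W+N^{-1}\sum_kZ_kd_k\Big),\qquad W=N^{-1}\sum_kZ_k\xi_k.$$

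The sum involving $d_k$ is $O_P(e^{5/3}+N^{-1/2})$ by the Cauchy–Schwarz inequality. The vector $W$ has mean zero, dimension $O(J)$, and covariance of operator norm $O(1/N)$. Thus $\|W\|=O_P(N^{-7/16})$, while the $p-1$ coordinates of $\Sigma^{-1}W$ that correspond to $\beta$ are $O_P(N^{-1/2})$. Finally,

$$(\hat\Sigma^{-1}-\Sigma^{-1})W=O_P(J^{3/2}/N)=o_P(N^{-1/2}).$$

Step 4 at most doubles the errors, up to $1/n$. This proves (A2).

After $R-1$ updates, (A2) gives $e=O_P(N^{-7/16})$. Since $(7/16)(5/3)>1/2$, the last update gives $\|\hat\alpha-\alpha\|=O_P(N^{-1/2})=O_P(\delta_n)$. ∎

### A.3 | A multiscale kernel

Consider real functions $K$ on $(\mathbb R^p)^j$ that are symmetric and invariant under a common translation of their arguments. For a partition $\mathfrak p$ of $\{1,\dots,j\}$ into $m$ blocks, let $K_{\mathfrak p}$ be the function of $m$ points obtained by equating the arguments within each block. Let $\|K_{\mathfrak p}\|$ be its $L^2$ norm with one of the $m$ points held fixed. If $K(x)=\int\exp(\mathrm i\sum_l\xi_l^\top x_l)\,\sigma(d\xi)$, put

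$$\|K\|_*=\int\prod_{l=1}^j(1+\|\xi_l\|)^s\,|\sigma|(d\xi).$$

**Lemma 1.** *Let $\rho=2^{-M}$ and $1\le j\le L$. There is such a function $K_j$ that equals one on constant tuples, vanishes on tuples of diameter greater than $C$, and satisfies*

$$\|K_j\|_*\le C\rho^{-\ell s},\qquad \|(K_j)_{\mathfrak p}\|^2\le C\rho^p\quad\text{whenever }m\ge2.$$

*Proof.* Let $G(x)=\psi_0(\sum_{l,l'}\|x_l-x_{l'}\|^2)$, where $\psi_0$ is smooth, compactly supported, and equal to one near zero. As a function of the differences $x_l-x_1$, it has a rapidly decreasing Fourier transform. For $j\le\ell$, the choice $K_j(x)=G(x/\rho)$ has all the required properties.

It remains to treat $j=L$ odd. Put $W(x)=G(2x)-G(x)$, and let $x_{-l}$ denote $x$ without its $l$th point. We first find a smooth, symmetric, translation-invariant function $H$ of $L-1$ points, vanishing on constant tuples and on tuples of large diameter, such that

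$$\sum_{l=1}^LH(x_{-l})=W(x)\quad\text{whenever $x$ takes at most two distinct values.} \tag{A5}$$

Let $W_k(v)$ be the value of $W$ at $k$ copies of $v$ and $L-k$ copies of $0$. It is smooth, even, and compactly supported away from $0$, and $W_k=W_{L-k}$. In terms of the analogous restrictions $H_k$ of $H$, condition (A5) reads

$$kH_{k-1}+(L-k)H_k=W_k\qquad(k=1,\dots,L-1).$$

Set $H_0=0$, solve these equations successively for $k\le(L-1)/2$, and put $H_{L-1-k}=H_k$. The equation for $L-k$ is then the same as that for $k$. Because $L$ is odd, all the equations hold.

Modulo translations, the tuples that are constant on each block of a given two-block partition form a linear subspace. These subspaces meet only at the origin, and the $H_k$ vanish near the origin. They therefore extend by cutoffs to a smooth function of compact support modulo translations. Symmetrizing gives $H$.

Let $i_0=\lceil3M/5\rceil$. For $i_0\le i<M$, put $i'=3(M-i)/2$, so that $0\le i'\le i$. Let $\psi$ be smooth, compactly supported, and equal to one on a sufficiently large ball. With $\bar x_{-l}$ the average of $x_{-l}$, define

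$$E_i(x)=\sum_{l=1}^LH(2^ix_{-l})\,\psi\{2^{i'}(x_l-\bar x_{-l})\},\qquad K_L(x)=G(2^{i_0}x)+\sum_{i=i_0}^{M-1}E_i(x).$$

The support condition is clear.

Suppose that $x$ takes at most two values and $H(2^ix_{-l})\ne0$. Then both values occur in $x_{-l}$, and they lie within $C2^{-i}$ of each other, so the factor $\psi$ equals one. By (A5), $E_i(x)=W(2^ix)$, and the sum telescopes to $K_L(x)=G(2^Mx)$. This proves the claims for constant tuples and for $m=2$.

Let $m\ge3$. The first term of $K_L$ has restricted norm at most $C2^{-pi_0}\le C\rho^{p/2}$. In each term of $E_i$, at least two distinct blocks lie within $C2^{-i}$ of each other, and all blocks lie within $C2^{-i'}$. Hence

$$\|(E_i)_{\mathfrak p}\|\le C2^{-p(i+i')/2}=C\rho^{p/2}\,2^{-p(M-i)/4},$$

and these bounds sum to at most $C\rho^{p/2}$.

Finally, $\|G(2^{i_0}\cdot)\|_*\le C2^{3LsM/5}\le C\rho^{-(L-1)s}$, since $L\ge3$. Each term of $E_i$ has $L-1$ frequencies on the scale $2^i$ and one on the scale $2^{i'}$. Thus

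$$\|E_i\|_*\le C2^{(L-1)si+si'}=C\rho^{-(L-1)s}\,2^{-(L-5/2)s(M-i)},$$

and these bounds sum to at most $C\rho^{-\ell s}$. ∎

### A.4 | Positive solutions of a signed evolution equation

Consider a finite set of sites with a symmetric adjacency relation. Each site is adjacent to itself and to at most $\Delta$ sites in all. For each site $v$, time $\tau\in[0,1]$ and label $\phi\in\Omega$, let $\Gamma_{v,\tau,\phi}$ map a state space into itself. Assume that these maps are jointly measurable, and that maps at nonadjacent sites commute.

**Lemma 2.** *There is $\kappa>0$, depending only on $\Delta$, with the following property. If $\nu$ is a signed measure with $\nu(\Omega)=0$ and total variation $\|\nu\|\le\kappa$, there are probability measures $\Pi_\tau$ on the state space such that, for all bounded measurable $F$,*

$$\int F\,d\Pi_\tau=\int F\,d\Pi_0-\int_0^\tau\sum_v\iint F(\Gamma_{v,u,\phi}\eta)\,\nu(d\phi)\,\Pi_u(d\eta)\,du. \tag{A6}$$

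*Proof.* Assume $\nu\ne0$. Put $\lambda=2^{-\Delta-2}$, $\bar\nu=|\nu|/\|\nu\|$ and $\theta=-\lambda^{-1}d\nu/d\bar\nu$. Then $|\theta|\le\kappa/\lambda$, which we take to be at most one.

*Heaps.* A heap is a finite sequence of pieces $(v,u,\phi)$, up to exchanges of consecutive pieces at nonadjacent sites. Its shape is obtained by forgetting the times and labels. Its pieces are partially ordered by the transitive closure of "earlier in the sequence and at an adjacent site." The times need not respect this order. Applying the corresponding maps in sequence to a fixed initial state gives a well-defined state $\eta(w)$ for each heap $w$.

Let the measure $\mathsf m$ give each shape with $k$ pieces mass $\lambda^k$, with independent uniform times and independent labels from $\bar\nu$. To count shapes, arrange the pieces in layers by height. Every piece above the first layer is adjacent to one in the preceding layer. If there are $S$ sites, a shape is therefore determined by $S$ bits for the first layer and $\Delta$ further bits for each piece. So there are at most $2^{S+\Delta k}$ shapes with $k$ pieces, and $\int2^{|w|}\,\mathsf m(dw)<\infty$.

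*The equation.* Call a set $I$ of pieces $\tau$-admissible if its times are at most $\tau$, and every piece lying immediately above a member of $I$ belongs to $I$ and has a larger time than that member. Define

$$Z_\tau(w)=\sum_{I\ \tau\text{-admissible}}\ \prod_{x\in I}\theta(\phi_x).$$

The empty set contributes one, and the absolute values of the terms sum to at most $2^{|w|}$. Let $\Pi_\tau$ be the image of $Z_\tau\mathsf m/\|\mathsf m\|$ under $w\mapsto\eta(w)$.

Almost everywhere, a nonempty admissible set has a unique piece $(v,u,\phi)$ with the largest time. That piece is maximal in the heap. Removing it leaves a heap $w'$ with a $u$-admissible set, and $\eta(w)=\Gamma_{v,u,\phi}\eta(w')$. Appending a piece reverses this operation. The appended piece contributes the weight

$$\lambda\,\theta(\phi)\,\bar\nu(d\phi)\,du=-\nu(d\phi)\,du.$$

This proves (A6). Taking $F=1$ shows that $\Pi_\tau$ has mass one.

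*Positivity.* Fix $w$ and $\tau$. Join two pieces if one lies immediately above the other. Joined pieces are at adjacent sites, and the pieces at any one site are totally ordered, so this graph has degree at most $2\Delta$. A set is admissible exactly when each of its connected components is.

For a set $U$ of pieces, let $Z(U)$ be the sum defining $Z_\tau(w)$, restricted to $I\subset U$. We prove by induction on $|U|$ that

$$Z(U)\ge\tfrac12Z(U\setminus\{x\})>0\qquad(x\in U).$$

Separating the component that contains $x$ gives

$$Z(U)=Z(U\setminus\{x\})+\sum_{I}Z(U\setminus\bar I)\prod_{y\in I}\theta(\phi_y).$$

Here $I$ ranges over connected admissible subsets of $U$ containing $x$, and $\bar I$ consists of $I$ and its neighbors. The induction hypothesis gives

$$0<Z(U\setminus\bar I)\le2^{(2\Delta+1)|I|}Z(U\setminus\{x\}).$$

At most $(2\Delta)^{2k}$ connected sets of size $k$ contain $x$. The sum over $I$ is therefore bounded in absolute value by

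$$Z(U\setminus\{x\})\sum_{k\ge1}\big\{(2\Delta)^2\,2^{2\Delta+1}\kappa/\lambda\big\}^k.$$

The series is at most $1/2$ when $\kappa$ is small. This completes the induction, so $Z_\tau>0$. ∎

### A.5 | Proof of Theorem 2

Let $\mu_0,\alpha_0,f$ be the parameters of $P_0$. For $\tau\in[0,1]$, let $\alpha_\tau$ move from $\alpha_0$ along a great circle at speed $\epsilon\delta_n$. The number $\epsilon\le1$ will be chosen small, and the constants below do not depend on it.

If $2Ls\ge p$, keep $\mu=\mu_0$. The Kullback–Leibler divergence between the samples at $\tau=0$ and $\tau=1$ is at most $C\epsilon^2$, which proves the claim. Assume from now on that $2Ls<p$.

*Step 1: perturbations of the main effect.* Let $\chi_v$ be the partition of unity formed by products of tent functions centered at $v\in b\mathbb Z^p$. The sites are the $O(n)$ points $v$ for which $\chi_v$ is not identically zero on $\mathcal X$. Let $\bar\chi_v$ be a cutoff with Lipschitz constant $O(1/b)$, equal to one within distance $C_1b$ of $v$ and zero outside the ball $U_v$ of radius $2C_1b$. Choose $C_1$ so large that $\chi_v(x_1)K_j(x/b)\ne0$ implies $\bar\chi_v(x_l)=1$ for all $l$. Two sites are adjacent if their balls meet, so $\Delta$ is bounded.

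Let $\mathcal B_v$ be the convex set of functions on $\mathcal X$ that vanish outside $U_v$, are bounded by $b^s$, and have $s$-Hölder constant at most $1/(2\Delta)$. A state is a family $\eta=(\eta_v)$ with $\eta_v\in\mathcal B_v$, and its main effect is $\mu=\mu_0+\sum_v\eta_v$. The sum has Hölder constant at most one and uniform norm at most $\Delta b^s$. By the stability property, all these main effects and all $\alpha_\tau$ give distributions in $\mathcal N$ for large $n$.

Let $\Lambda(\tau,\eta)$ be the likelihood of the $n$ outcomes given the covariates and treatments. Let $\|\cdot\|_1$ be the $L^1$ norm, summing over outcomes and averaging over covariates and treatments. Write $\partial_i$ for differentiation with respect to the value of the main effect for patient $i$.

*Step 2: a change of index as a differential operator.* The $L\times L$ matrix with entries $h^{(j)}(m+a_t)$, $1\le j,t\le L$, is invertible when the $a_t$ are distinct. Indeed, suppose the first $L$ derivatives of $\sum_tc_th(\cdot+a_t)$ vanish at $m$. After subtracting its value at $m$, this function has the form $P(z)/Q_a(z)$, where $P$ has degree at most $L$ and a zero of order $L+1$. Thus $P=0$, and the distinct poles force every $c_t$ to be zero.

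With $a_t=f_t(\alpha_\tau^\top x)$, we can therefore solve

$$\partial_\tau h\{\mu(x)+a_t\}=\epsilon\delta_n\sum_{j=1}^L\gamma_j(x)\,h^{(j)}\{\mu(x)+a_t\}\qquad(t=1,\dots,L).$$

Each $\gamma_j(x)$ depends on $\tau$, and is a bounded Lipschitz function of $(x,\mu(x))$. It is thus $s$-Hölder in $x$, uniformly in $\tau$ and $\eta$. By the product rule,

$$\partial_\tau\Lambda=\epsilon\delta_n\sum_{j=1}^L\sum_{i=1}^n\gamma_j(X_i)\,\partial_i^j\Lambda. \tag{A7}$$

*Step 3: inserting the kernels.* Define

$$\mathcal D\Lambda=\sum_{j=1}^L\ \sum_{i_1,\dots,i_j=1}^n\gamma_j(X_{i_1})\,K_j(X_{i_1}/b,\dots,X_{i_j}/b)\,\partial_{i_1}\cdots\partial_{i_j}\Lambda.$$

The terms with all indices equal form the double sum in (A7). Group the other terms by the partition $\mathfrak p$ that records which indices coincide, and let $m\ge2$ be its number of blocks.

After division by $\Lambda$, each such term contains a product of $m$ factors $\partial_i^k\Lambda/\Lambda$, one for each of $m$ distinct patients. Given the covariates and treatments, these factors are bounded and independent, with mean zero. Terms involving different sets of patients are therefore uncorrelated. By Assumption 1 and Lemma 1, the group has second moment at most

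$$Cn^mb^{p(m-1)}\|(K_j)_{\mathfrak p}\|^2\le Cn\rho^p=CN.$$

The Cauchy–Schwarz inequality and (5) now give

$$\|\partial_\tau\Lambda-\epsilon\delta_n\mathcal D\Lambda\|_1\le C\epsilon\delta_n\sqrt N\le C\epsilon. \tag{A8}$$

*Step 4: replacing derivatives by local changes of state.* Expand the Fourier representation of $K_j$ into products of sines and cosines, and insert the cutoffs. This gives

$$\gamma_j(x_1)K_j(x/b)=\sum_v\int\prod_{l=1}^j\zeta_{v,l}(x_l)\,d\nu_j,$$

where $\nu_j$ is a real signed measure on the frequencies and the choices of sine or cosine. The first factor is

$$\zeta_{v,1}(x)=c_0\,b^s(1+\|\xi_1\|)^{-s}\,\chi_v(x)\gamma_j(x)\cos(\xi_1^\top x/b),$$

or the same expression with a sine. The other factors have $\xi_l$ in place of $\xi_1$ and $\bar\chi_v$ in place of $\chi_v\gamma_j$. For a small constant $c_0$, all of them belong to $\mathcal B_v$. The measure $\nu_j$ does not depend on $v$, $\tau$ or $\eta$, and

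$$\|\nu_j\|\le Cb^{-js}\|K_j\|_*\le Cb^{-Ls}\rho^{-\ell s}\le C/\delta_n. \tag{A9}$$

Hold these factors fixed. Let $F(y_0,\dots,y_j)$ be $\Lambda$ with $\eta_v$ replaced by $y_0\eta_v+\sum_ly_l\zeta_{v,l}$. Then

$$\mathcal D\Lambda=\sum_j\sum_v\int\partial_{y_1}\cdots\partial_{y_j}F(1,0,\dots,0)\,d\nu_j.$$

Fix an integer $q>\max(L,p/s)$. The number $n_v$ of patients in $U_v$ is binomial with bounded mean. On $[0,1]^{j+1}$, every derivative of $F$ of order $q$ therefore has $L^1$ norm at most $Cb^{sq}En_v^q\le Cb^{sq}$.

Apply Lagrange interpolation to the Taylor polynomial of $F$ of degree $q-1$ at $(1,0,\dots,0)$, using a fixed grid in $[0,1/(L+1)]^{j+1}$ with $q$ points on each axis. This expresses the required derivative as a fixed linear combination of the grid values of $F$, with $L^1$ error $O(b^{sq})$. The weights sum to zero. At each grid point, the replacement for $\eta_v$ lies in $\mathcal B_v$ by convexity.

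Let the label $\phi$ record $j$, the frequencies, the trigonometric choices and the grid point. Let $\Gamma_{v,\tau,\phi}$ be the resulting change of state. It alters only $\eta_v$, and the new value depends only on the coordinates at sites adjacent to $v$. Maps at nonadjacent sites therefore commute.

Let $\nu$ combine the measures $\delta_n\nu_j$ with the interpolation weights. Then $\nu(\Omega)=0$, and $\|\nu\|\le C$ by (A9). Together with (A8), we obtain

$$\partial_\tau\Lambda(\tau,\eta)=\epsilon\sum_v\int\Lambda(\tau,\Gamma_{v,\tau,\phi}\eta)\,\nu(d\phi)+\mathcal E(\tau,\eta), \tag{A10}$$

where $\|\mathcal E(\tau,\eta)\|_1\le C\epsilon(1+nb^{sq})\le C\epsilon$, uniformly in $\tau$ and $\eta$.

*Step 5: mixing.* For small $\epsilon$, Lemma 2 applies to $\epsilon\nu$. Let $\bar\Lambda_\tau=\int\Lambda(\tau,\eta)\,\Pi_\tau(d\eta)$. When we differentiate in $\tau$, the sum in (A10) cancels the term from (A6). Hence

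$$\|\bar\Lambda_1-\bar\Lambda_0\|_1\le\int_0^1\!\!\int\|\mathcal E(\tau,\eta)\|_1\,\Pi_\tau(d\eta)\,d\tau\le C\epsilon.$$

Choose $\epsilon$ so that the total variation distance between these two mixtures is at most $1/3$. Both are mixtures of samples from distributions in $\mathcal N$. The index is $\alpha_0$ under one and $\alpha_1$ under the other, and $\|\alpha_1-\alpha_0\|\ge\epsilon\delta_n/2$.

Any estimator yields a test by choosing the nearer of $\alpha_0$ and $\alpha_1$. The two error probabilities of that test sum to at least $2/3$. Under some distribution in $\mathcal N$, the estimator therefore has error at least $\epsilon\delta_n/4$ with probability at least $1/3$. ∎
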